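# Non-existence of optimal boundary controls for steady Navier-Stokes equations with mixed boundary conditions in a Lipschitz domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study velocity tracking by Dirichlet boundary control for the steady Navier-Stokes equations with a homogeneous Neumann (do-nothing) outflow condition. The known existence proofs for the quadratic tracking functional minimize over small states only. We show that in three dimensions this restriction cannot be removed in the class of Lipschitz domains. We construct such a domain, with countably many no-slip patches, in which every sufficiently small inflow admits a small target in $H^1$ for which the infimum over all weak solutions is not attained. This holds for every penalization parameter and every admissible set containing the zero control. We also find the sharp exponent for $L^p$ tracking of $L^p$ targets, $1\le p\le 6$: an optimal control exists for all small data in all three-dimensional Lipschitz configurations if and only if $p\ge3$.

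## 1 Introduction

The do-nothing condition [11] is a common choice at artificial outlets, in particular in haemodynamics. It leaves the flux of kinetic energy through the outlet uncontrolled, so the steady Navier-Stokes equations lose their energy estimate. In an optimal control problem (OCP), one may hope that the cost functional supplies the missing compactness. In this paper we determine, for small data in three-dimensional Lipschitz domains, which tracking norms do so.

More precisely, we consider the problem of Manzoni, Quarteroni and Salsa [13]. A velocity prescribed on part of the boundary is chosen to minimize the $L^2$ distance from a target $z_d\in H^1$. Problem (5.1) of [13] is posed over all weak solutions. The proof of its solvability for small data [13, Thm. 5.1] confines the states to a small ball of $H^1$. We prove that without this confinement an optimal control may fail to exist, however small the inflow and the target are. The theorem of [13] for the confined problem is not affected.

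Several earlier works are related to ours. Guerra, Sequeira and Tiago [9] prove existence of optimal controls in Lipschitz domains, again along the branch of small solutions. Galdi [7] discusses the gap between uniqueness among small solutions and uniqueness among all solutions. Lanzendörfer and Hron [12] give explicit radial flows and numerical examples with two steady states. Multiplicity of states does not by itself prevent a minimum from being attained. For that we need a fixed domain in which states converge strongly in $L^2$ to a field that is not a state.

Compactness can be restored by changing the outflow condition [3] or by strengthening the tracking norm. The latter idea goes back to [10]; see also [5]. Vexler and Wagner [15] use it for unsteady planar flows with do-nothing conditions, and they note that the existing work with $L^2$ tracking has to restrict the size of the controls. We are not aware of an earlier result showing that a stronger norm is necessary for the steady problem. Our example shows that restricting the controls is not enough.

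The construction has three parts.

- A thin needle of fluid, with a free lateral boundary and a tiny no-slip disc on its oblique tip, carries a nonzero steady flow with zero data.
- A no-slip annulus around its foot reduces the force it exerts on the surrounding fluid to a small but nonzero value.
- We put one needle in each small hole of a Sierpiński carpet. Activating needles of the $n$-th generation gives an exact state. As $n\to\infty$ these states converge in $L^2$ to an $H^1$ flow driven by a force on the carpet.

The reduction to an equation along the needle is in the spirit of Trouton's model of viscous threads [14]. Truncated capacity potentials are taken from homogenization [2, 6], and the perturbation of nonsingular solutions follows [4].

Section 2 states the results and Section 3 collects facts on the Stokes system in a half-space. In Section 4 we construct the flow in a needle, and in Section 5 we compute its force. The counterexample is assembled in Section 6. Section 7 contains the short complementary existence proof.

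## 2 Problem formulation

A *configuration* is a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d=2,3$, with a partition of $\partial\Omega$ into measurable sets $\Gamma_{in},\Gamma_c,\Gamma_w,\Gamma_{out}$. We assume that $\Gamma_{in}$ and $\Gamma_c$ are relatively open with Lipschitz relative boundary, that $\Gamma_w$ has positive measure, and that $\Gamma_{out}$ has nonempty relative interior. Boundary values are traces, and are prescribed almost everywhere. We set

$$\Gamma_D=\partial\Omega\setminus\Gamma_{out},\qquad X=\{v\in H^1(\Omega)^d: v=0\text{ on }\Gamma_w\},\qquad \|v\|_X=\|\nabla v\|_{L^2}.$$

Given $\nu>0$, $v_{in}\in H^{1/2}_{00}(\Gamma_{in})^d$ and $u\in H^1_0(\Gamma_c)^d$, the state system is

$$\begin{cases}-\nu\Delta v+(v\cdot\nabla)v+\nabla\pi=0,\quad \operatorname{div}v=0&\text{in }\Omega,\\ v=v_{in}\text{ on }\Gamma_{in},\quad v=u\text{ on }\Gamma_c,\quad v=0&\text{on }\Gamma_w,\\ \nu\,\partial_nv-\pi n=0&\text{on }\Gamma_{out}.\end{cases}\tag{2.1}$$

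For an open set $\omega$ and $\Gamma\subset\partial\omega$, let $\mathcal V(\omega,\Gamma)$ be the space of pairs $V=(v,\pi)$ with $v\in L^6$, $\nabla v\in L^2$, $\pi\in L^2$ and $v=0$ on $\Gamma$. Pairs are denoted by capital letters, and their velocities by the corresponding lower case letters. We write $\|V\|_A^2=\int_A(|\nabla v|^2+\pi^2)$, omitting $A$ when $A=\omega$. For $\Phi=(\varphi,q)$ let

$$a(V,\Phi)=\int(\nu\nabla v:\nabla\varphi-\pi\operatorname{div}\varphi-q\operatorname{div}v),\qquad c(v,w,\varphi)=\int(v\cdot\nabla)w\cdot\varphi .$$

A *state* for the control $u$ is a pair $V\in X\times L^2(\Omega)$ that takes the Dirichlet values in (2.1) and satisfies

$$a(V,\Phi)+c(v,v,\varphi)=0\qquad\forall\,\Phi\in\mathcal V(\Omega,\Gamma_D).\tag{2.2}$$

This is the saddle point formulation of [13] with the boundary multiplier eliminated. For $1\le p\le6$, $\tau\ge0$ and $0\in\mathcal U_{ad}\subset H^1_0(\Gamma_c)^d$, we consider

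$$J_p(v,u)=\frac1p\int_\Omega|v-z_d|^p+\frac\tau2\int_{\Gamma_c}|\nabla u|^2\to\min,\qquad u\in\mathcal U_{ad},\quad (v,\pi)\text{ a state for }u.\tag{2.3}$$

The tracking functional of [13] is $J_2$, with $z_d\in X$.

**Theorem 2.1.** *Let $d=3$ and $\nu>0$. Take a configuration whose boundary is flat and contained in $\Gamma_{out}$ near some point. By changing the domain, $\Gamma_w$ and $\Gamma_{out}$ in an arbitrarily small neighbourhood of that point, one obtains a configuration with the following property. For every $\sigma>0$ there is $\eta>0$ such that, whenever $\|v_{in}\|_{H^{1/2}_{00}}\le\eta$:*

*(i) there is a solenoidal $z_d\in X$ with $\|z_d\|_X\le\sigma$ for which (2.3) has no solution for any $1\le p\le5/2$;*

*(ii) for each $1\le p<3$ there is $z_d\in L^p(\Omega)^3$ with $\|z_d\|_{L^p}\le\sigma$ for which (2.3) has no solution.*

*In both cases the infimum is zero, and the same target works for all $\tau\ge0$ and all $\mathcal U_{ad}\ni0$.*

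**Theorem 2.2.** *Take any configuration with $d=2,3$, and let $z_d\in L^p(\Omega)^d$. Let $\mathcal U_{ad}\ni0$ be closed and convex, and also bounded if $\tau=0$. Then (2.3) has a solution in each of the following cases:*

*(i) $d<p\le6$ and some admissible control has a state, which holds if $v_{in}$ is small;*

*(ii) $p=d$, and $\|v_{in}\|_{H^{1/2}_{00}}+\|z_d\|_{L^d}$ is below a constant depending only on $\nu$ and the configuration.*

## 3 The Stokes problem in a half-space

In Sections 3–6 we take $d=3$ and, by scaling, $\nu=1$. We write $x=(x',x_3)$ and

$$H=\{x_3<0\},\qquad B_r=H\cap\{|x|<r\},\qquad S_r=B_r\setminus B_{r/2}.$$

The mean of $\varphi$ over $S_r$ is $\langle\varphi\rangle_r$. Let $\chi_r(x)=\chi(|x|/r)$, where $\chi$ is smooth, $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[1,\infty)$. For a scalar function $\psi$, put $[\psi](V,\Phi)=a(\psi V,\Phi)-a(V,\psi\Phi)$. By the product rule,

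$$|[\chi_r](V,\Phi)|\le Cr^{-1}\big(\|v\|_{L^2(S_r)}\|\Phi\|_{S_r}+\|V\|_{S_r}\|\varphi\|_{L^2(S_r)}\big).\tag{3.1}$$

If $v$ and $\varphi$ vanish on the flat part of $\partial S_r$, the right side is at most $C\|V\|_{S_r}\|\Phi\|_{S_r}$.

We use two standard facts.

**(S1)** The divergence has a bounded right inverse with zero boundary values, defined on $L^2(H)$, and also on the mean-zero $L^2$ functions of a bounded Lipschitz domain. For convex domains the bound depends only on the ratio of diameter to inradius [8, Chaps. III, IV]. Hence $a$ defines an isomorphism of $\mathcal V(H,\Gamma)$ onto its dual for every $\Gamma\subset\partial H$. The same holds for $\mathcal V(\Omega,\Gamma_D)$, which contains a field with nonzero flux through $\Gamma_{out}$.

**(S2)** Suppose $V$ solves the homogeneous Stokes system in $B_r$, with either the no-slip or the do-nothing condition on the whole flat part. Then $V$ is smooth up to that part, and $|\nabla v|+|\pi|\le Cr^{-3/2}\|V\|_{B_r}$ in $B_{r/2}$ [1, 8].

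Nonlinear equations will be solved with the following form of the contraction principle.

**Lemma 3.1.** *Let $L$ be an isomorphism of Banach spaces with $\|L^{-1}\|\le\mu$, and let $\mathcal Q$ be bilinear with norm at most $\beta$. If $8\mu^2\beta\|f\|\le1$, then $Lx+\mathcal Q(x,x)=f$ has a solution with $\|x\|\le2\mu\|f\|$.*

Let $\|V\|_{(\gamma)}=\|(1+|x|)^\gamma(\nabla v,\pi)\|_{L^2}$.

**Lemma 3.2.** *For $0\le\gamma<3/2$ and $V\in\mathcal V(H,\partial H)$,*
$$\|V\|_{(\gamma)}\le C_\gamma\sup\{a(V,\Phi):\Phi\in\mathcal V(H,\partial H),\ \|\Phi\|_{(-\gamma)}\le1\}.$$

*Proof.* Suppose the supremum is finite. Then $a(V,\Phi)=\int G\cdot(\nabla\varphi,q)$ for some $G$ such that $\|(1+|x|)^\gamma G\|_{L^2}$ equals the supremum. The solution operator $G\mapsto(\nabla v,\pi)$ is bounded and self-adjoint on $L^2$. Split $H$ into $B_1$ and the shells $S_{2^i}$, $i\ge1$. By (S2) and self-adjointness, the block of this operator between the $i$-th and $j$-th pieces has norm at most $C2^{-3|i-j|/2}$. Schur's test concludes the proof. □

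Now let $D\subset\partial H$ be a closed disc, and fix $r_0$ with $D\subset\{|x|<r_0/2\}$.

**Lemma 3.3.** *Let $Y\in\mathcal V(H,\emptyset)$ satisfy $a(Y,\Phi)=0$ for all $\Phi\in\mathcal V(H,\emptyset)$ vanishing in $B_{r_0/2}$. Define $F(Y)\in\mathbb R^3$ by $F(Y)\cdot e=-a(Y,(\chi_re,0))$, which is independent of $r\ge r_0$. Then, for $r\ge4r_0$ and all $\Phi$,*

$$\big|[\chi_r](Y,\Phi)-F(Y)\cdot\langle\varphi\rangle_r\big|\le C(r_0)\,r^{-1/2}\|Y\|\,\|\Phi\|_{S_r}.\tag{3.2}$$

*Proof.* Let $A=H\setminus B_{r/2}$. Choose $\Psi\in\mathcal V(H,\emptyset)$ so that $a(\cdot,\Psi)$ is the scalar product with $Y$ associated with $\|\cdot\|_A$. Then $\|\Psi\|\le C\|Y\|_A$. By (S2) and the Sobolev inequality, the velocity of $\Psi$, its gradient and its pressure are bounded on $B_{r_0}$ by $Cr^{-1/2}\|Y\|_A$. Thus

$$\|Y\|_A^2=a(Y,\Psi)=a(Y,\chi_{r_0}\Psi)\le Cr^{-1/2}\|Y\|\,\|Y\|_A .$$

With the Sobolev inequality in $A$, this gives $\|Y\|_{S_r}+r^{-1}\|y\|_{L^2(S_r)}\le Cr^{-1/2}\|Y\|$. For constant $e$ we have $[\chi_r](Y,(e,0))=F(Y)\cdot e$. It remains to apply (3.1) and Poincaré's inequality to $\Phi-(\langle\varphi\rangle_r,0)$. □

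For $e\in\mathbb R^3$, the *capacity pair* $Y_e\in\mathcal V(H,\emptyset)$ is defined by $y_e=e$ on $D$ and $a(Y_e,\cdot)=0$ on $\mathcal V(H,D)$. Set $Ke\cdot e'=\int\nabla y_e:\nabla y_{e'}$. Since $\chi_{r_0}e'-y_{e'}$ vanishes on $D$, we have $F(Y_e)=-Ke$. By rotational symmetry $K=\operatorname{diag}(K_t,K_t,K_n)$, and $K$ is proportional to the radius of $D$.

**Lemma 3.4.** *We have $0<K_t<K_n$. Moreover, the pressure of $Y_{e_3}$ is nonzero at some interior point of $D$.*

*Proof.* Let $D$ be the unit disc. The least Dirichlet integral of a solenoidal field with trace $(y',y_3)$ is

$$\int_{\mathbb R^2}\Big(|\xi||\hat y'|^2+\frac{|\xi\cdot\hat y'|^2}{|\xi|}+2|\xi||\hat y_3|^2+2\operatorname{Re}\big(i\xi\cdot\hat y'\,\overline{\hat y_3}\big)\Big)d\xi.\tag{3.3}$$

To see this, let $k=|\xi|$ and let $w(s)$ be the transform of the third component at depth $s$. Incompressibility gives $w'=i\xi\cdot\hat y'$. The third component and the component parallel to $\xi$ together contribute

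$$\int_0^\infty\Big(k^2|w|^2+2|w'|^2+\frac{|w''|^2}{k^2}\Big)=\int_0^\infty\Big|\frac{w''}k+2w'+kw\Big|^2+\Big(\frac2k|w'|^2+2\operatorname{Re}w'\bar w+2k|w|^2\Big)(0).$$

The last integral can be made zero for any $w(0),w'(0)$. The remaining component is minimized by harmonic extension. This proves (3.3).

Now $Ke\cdot e>0$ is the minimum of (3.3) over traces equal to $e$ on $D$. Let $c_0$ be the minimum of $\int|\xi||\hat f|^2$ over scalar $f$ equal to $1$ on $D$. The minimizer $f$ is radial, and equals $\frac2\pi\arcsin(1/|x'|)$ outside $D$. Minimizing the integrand of (3.3) in $\hat y'$ gives $K_n\ge\frac32c_0$.

For $g\in C_c^\infty(\mathbb R^2\setminus D)$, the trace $(f,0,tg)$ gives the value $\frac32c_0+2t\int g\,\partial_1f+O(t^2)$. A suitable choice of $g$ and $t$ yields $K_t<\frac32c_0$.

Finally, $\partial_3(y_{e_3})_3=0$ in the interior of $D$, by incompressibility. If the pressure also vanished there, then $a(Y_{e_3},(\psi e_3,0))=0$ for all $\psi\in C_c^\infty(\mathbb R^3)$ vanishing near the rim of $D$. A circle has zero $H^1$ capacity in $\mathbb R^3$, so the identity would extend to $\psi=\chi_{r_0}$. This would give $K_n=0$. □

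## 4 A self-sustained flow in a needle

### 4.1 The limit equation

Let $K_t,K_n$ refer to the unit disc, and put $K_1=(K_n-K_t)/2>0$. Define

$$\tilde K=\begin{pmatrix}K_t+K_1&0&K_1\\0&K_t&0\\K_1&0&K_t+K_1\end{pmatrix},\qquad M=\operatorname{diag}(1,1,\tfrac32),\qquad \mathcal N(b,\tilde b)=b_3\tilde b'-\tfrac12\tilde b_3'\,(b_1,b_2,0).$$

The matrix $\tilde K$ is the capacity matrix for a half-space with normal $(1,0,1)/\sqrt2$. For $b:[0,1]\to\mathbb R^3$ we consider

$$-Mb''+\mathcal N(b,b)=0,\tag{4.1}$$
$$b(0)=0,\qquad Mb'(1)+\kappa\tilde Kb(1)=0.\tag{4.2}$$

**Lemma 4.1.** *For some $\kappa>0$, problem (4.1)–(4.2) has a smooth solution $b^*$ with $(b_3^*)'(0)>0$, at which the linearized problem has only the zero solution.*

*Proof.* On $[0,\pi/2)$, let $G$ solve

$$G''=3\tan t\;G'-\tfrac32\sec^2t\;G,\qquad G(0)=0,\quad G'(0)=1.$$

As long as $G'>0$, the function $\rho=\cos t\,G'/G$ is positive and satisfies

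$$\rho'=\sec t\,(2\rho\sin t-\tfrac32-\rho^2)\le-\tfrac12\sec t .$$

Since $\sec t$ is not integrable at $\pi/2$, $G'$ has a first zero $t_0<\pi/2$. There $G>0$ and $G''<0$.

For $0<t<\pi/2$, the functions

$$b(s)=\big(\beta_1G(ts)/\kappa,\ \beta_2G(ts),\ 3t\tan(ts)\big)$$

solve (4.1) with $b(0)=0$. The map $(t,\beta_1,\beta_2)\mapsto b'(0)$ is a local diffeomorphism. With $G,G'$ evaluated at $t$, the condition at $s=1$ reads

$$\begin{aligned}\beta_1\big(tG'+\kappa(K_t+K_1)G\big)+3\kappa^2K_1t\tan t&=0,\\ \beta_2\,(tG'+\kappa K_tG)&=0,\\ \tfrac92t^2\sec^2t+3\kappa(K_t+K_1)t\tan t+K_1\beta_1G&=0.\end{aligned}$$

At $\kappa=0$, the first and third equations have a solution with $t=t_0$ and $\beta_1\neq0$. Their Jacobian with respect to $(t,\beta_1)$ is $\beta_1t_0G''(t_0)K_1G(t_0)\ne0$. So this solution persists and remains nondegenerate for small $\kappa>0$.

Take $\beta_2=0$. By the first equation, $tG'+\kappa K_tG=-\kappa K_1G+O(\kappa^2)\neq0$. Hence the full shooting map has an invertible differential. □

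### 4.2 The three-dimensional flow

We fix $\kappa$ and $b^*$, and choose a window through which the needle meets $H$. Let $O\subset\partial H$ be an open disc of radius one. Let $\Xi\in\mathcal V(H,\partial H\setminus O)$, with velocity $\zeta$, solve

$$a(\Xi,\Phi)=\int_O\varphi_3\qquad\forall\,\Phi\in\mathcal V(H,\partial H\setminus O).\tag{4.3}$$

Then $\int_O\zeta_3=\int_H|\nabla\zeta|^2>0$, so $\zeta_3\ne0$ at some point of $O$. At the antipodal point of $O$, $\zeta_3$ is the same and $\zeta'$ has the opposite sign. Hence $M(b^*)'(0)\cdot\zeta\neq0$ at one of the two points. We translate $O$ so that this point is the origin.

For small $\delta>0$ let

$$T_\delta=\{|x_1|,|x_2|<\delta/2,\ 0\le x_3<1-x_1\},\qquad P_\delta=H\cup T_\delta .$$

The no-slip set $\Gamma_\delta$ consists of $\partial H\setminus O$ and the disc of radius $\kappa\delta^2$ centred at $e_3$ in the oblique face. We fix

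$$\gamma_0=1.49,\qquad \alpha=\gamma_0-\tfrac12=0.99 .$$

**Proposition 4.2.** *There are a Lipschitz function $h\ge0$ with compact support in $O$ and $h<3/2$, a domain $P=\{x_3<h(x')\}$ with $P\setminus H\subset\{|x|<2\}$, and a set $\Gamma_P\subset\partial P$ consisting of $\partial H\setminus O$ and one patch above $O$, with the following property. Equation (2.2) on $\mathcal V(P,\Gamma_P)$ has a solution $V^*\in\mathcal V(P,\Gamma_P)$ such that*

*(a) $\|V^*\|_{(\gamma_0)}<\infty$;*

*(b) the form $a(W,\Phi)+c(v^*,w,\varphi)+c(w,v^*,\varphi)$ defines an isomorphism of $\mathcal V(P,\Gamma_P)$ onto its dual;*

*(c) $Q:=\int_Ov_3^*\ne0$.*

*Proof.* We first work in $\mathcal V(P_\delta,\Gamma_\delta)$, with the normalized forms $\delta^{-2}a$, $\delta^{-2}c$ and the normalized norms

$$\|V\|_{\gamma,\delta}=\delta^{-1}\|V\|_{(\gamma)},\qquad |f|_r=\Big(\delta^{-2}\int_{T_\delta}|f|^r\Big)^{1/r}.$$

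Throughout, $\gamma\in\{0,\gamma_0\}$. Unknowns are measured in $\|\cdot\|_{\gamma,\delta}$, and test pairs satisfy $\|\Phi\|_{-\gamma,\delta}\le1$. In Steps 1–4, constants and $o(1)$ terms are uniform in such $\Phi$, and constants are independent of $\delta$.

*Step 1: uniform estimates.* Cut $T_\delta$ into boxes of height comparable to $\delta$ and the top piece $\{x_3>1-\delta\}$. Let $\bar\varphi(s)$ be the mean of $\varphi$ over the section $x_3=s$ for $s\le1-\delta$, continued as a constant afterwards. The scaled Sobolev and trace inequalities on the pieces, and the trace embedding of $H^1(B_4)$ into $L^4(O)$, give

$$\|\bar\varphi\|_{H^1(0,1)}\le C,\qquad|\bar\varphi(0)|\le C\delta^{1/2},\qquad|\varphi-\bar\varphi|_6\le C\delta^{2/3}.\tag{4.4}$$

If $A=B_r$ with $r=8$, or $A=S_r$ with $r\ge16$, the no-slip condition gives

$$\int_A|v||\nabla w||\varphi|\le Cr^{1/2}\|\nabla v\|_{L^2(A)}\|\nabla w\|_{L^2(A)}\|\nabla\varphi\|_{L^2(A)}.\tag{4.5}$$

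Summing over dyadic $r$ and using (4.4), we obtain

$$\delta^{-2}\big(|c(v,w,\varphi)|+|c(w,v,\varphi)|\big)\le C\|V\|_{\gamma_0,\delta}\|W\|_{\gamma,\delta}.\tag{4.6}$$

The form $\delta^{-2}a$ has a uniformly bounded inverse. To prove this for $\gamma=0$, we solve $\operatorname{div}\varphi=q$ separately in $H$ and in each piece. Widen the piece to $|x_2|<\delta$, extend $q$ by a constant so that its mean is zero, apply (S1), and restrict. The resulting fields fit together and vanish on $\Gamma_\delta$, which gives a uniform inf-sup constant. For $\gamma=\gamma_0$, we also apply Lemma 3.2 to $(1-\chi_8)V$ and use (3.1).

*Step 2: approximate solutions.* Let $b\in C^2([0,1])^3$ satisfy (4.2). Let $\vartheta(x_3)$ be the piecewise linear function that equals $1$ on $[\delta,1-2\delta]$ and vanishes at $0$ and for $x_3\ge1-\delta$. Put $s=\min(x_3,1-\delta)$ and $\lambda=\frac12\vartheta\, b_3'(s)$. Define $E_\delta b=0$ in $H$, and

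$$E_\delta b=\big(b(s)-\lambda\,(x',0),\,-\lambda\big)-\chi_{\delta/2}(x-e_3)\,Y^{tip}\quad\text{in }T_\delta .$$

Here $Y^{tip}$ is the capacity pair of the tip disc in $\{x_1+x_3<1\}$, with value $b(1-\delta)$ on the disc. Thus $E_\delta b\in\mathcal V(P_\delta,\Gamma_\delta)$.

For the first pair in this formula, the integrand of $a(\cdot,\Phi)$ on $\delta<x_3<1-2\delta$ is

$$Mb'\cdot\partial_3\varphi-\lambda'\,x'\cdot\partial_3\varphi'.\tag{4.7}$$

Elsewhere its gradient and pressure are bounded, and that region has normalized measure $O(\delta)$.

For the second pair, (3.2) rescaled by $\kappa\delta^2$ gives

$$a\big(\chi_{\delta/2}(\cdot-e_3)Y^{tip},\Phi\big)=-\kappa\delta^2\tilde Kb(1-\delta)\cdot\langle\varphi\rangle+O(\delta^{5/2}).$$

The mean $\langle\varphi\rangle$ is taken over a half-shell in the top piece, and equals $\bar\varphi(1)+O(\delta^{1/2})$. Integrating by parts and using (4.2) and (4.4), we find

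$$\delta^{-2}a(E_\delta b,\Phi)=-\int_0^1Mb''\cdot\bar\varphi+O(\delta^{1/2}).\tag{4.8}$$

Let $e_\delta b$ be the velocity of $E_\delta b$. The velocity of the tip correction has $|\cdot|_6$ norm $O(\delta^{2/3})$. Its gradient is bounded in $|\cdot|_2$ and is supported on a set of normalized measure $O(\delta)$, so it tends to zero in $|\cdot|_{12/7}$. Hölder's inequality then gives

$$\big|(e_\delta b\cdot\nabla)e_\delta\tilde b-\mathcal N(b,\tilde b)(s)\big|_{4/3}\to0.\tag{4.9}$$

By (4.8) and (4.9), $E_\delta b^*$ solves the normalized equation (2.2) with residual $o(1)$.

*Step 3: the linearization.* Put $v_\delta=e_\delta b^*$, and let $L_\delta$ be the normalized linearization at $E_\delta b^*$. It is a compact perturbation of $\delta^{-2}a$. We claim that its inverse exists and is uniformly bounded for small $\delta$.

Otherwise, along a sequence $\delta\to0$, there are $W_\delta$ with $\|W_\delta\|_{\gamma,\delta}=1$ and $L_\delta W_\delta\to0$. The force

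$$f_\delta=-(v_\delta\cdot\nabla)w_\delta-(w_\delta\cdot\nabla)v_\delta$$

is supported in $T_\delta$ and bounded in $|\cdot|_{3/2}$. Along a subsequence, its sectional means, extended by zero from $(0,1-\delta)$, converge weakly to some $f$ in $L^{3/2}(0,1)$. By (4.4) the functions $\bar\varphi$ lie in a compact subset of $C([0,1])$. Therefore

$$\delta^{-2}a(W_\delta,\Phi)=\int_0^1f\cdot\bar\varphi+o(1).$$

Let $b$ solve $-Mb''=f$ with (4.2). Take smooth $f^k\to f$ in $L^{3/2}$, and let $b^k\to b$ in $C^1$ be the corresponding solutions. Step 1 and (4.8) give

$$\limsup_{\delta\to0}\|W_\delta-E_\delta b^k\|_{\gamma,\delta}\le C\|f-f^k\|_{L^{3/2}}.$$

Insert this in the definition of $f_\delta$, use (4.9), and let $k\to\infty$. We get $f=-\mathcal N(b^*,b)-\mathcal N(b,b^*)$. Lemma 4.1 gives $b=0$, hence $f=0$. Then $\|W_\delta\|_{\gamma,\delta}\to0$ by Step 1, a contradiction.

Lemma 3.1 and (4.6) now give an exact solution $V^\delta$ with $\|V^\delta-E_\delta b^*\|_{\gamma_0,\delta}\to0$. By (4.6), the linearization at $V^\delta$ is invertible for both values of $\gamma$.

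*Step 4: the flux.* Extend $\Xi$ to $T_\delta$ by $(\theta(x_3)\zeta(x',0),0)$, where $\theta(s)=(1-2s)_+$, and use it as a test pair for $V^\delta$. By (4.3), the part of $a$ over $H$ equals $\int_Ov^\delta_3$. The part of $c$ over $H$ is $o(\delta^2)$, by (4.5) and because $E_\delta b^*=0$ there. On $T_\delta$ we use (4.7) and (4.9), together with the smoothness of $\zeta$ near the origin. This gives

$$\delta^{-2}\int_Ov_3^\delta\to-\int_0^1\big(M(b^*)'\theta'+M(b^*)''\theta\big)\cdot\zeta(0)=M(b^*)'(0)\cdot\zeta(0)\ne0 .$$

Thus (a)–(c) hold in $P_\delta$ for a small $\delta$, which we now fix.

*Step 5: tapering.* Apply the map $x\mapsto((1-t\max(x_3,0))x',x_3)$ to $P_\delta$ and $\Gamma_\delta$. After pulling back, $a$ and $c$ change only on $T_\delta$, and by $O(t)$ in norm. By Lemma 3.1, a solution with (a)–(c) persists for small $t>0$.

The tapered needle is described by

$$x_3\ge0,\qquad |x_1|,|x_2|<(1-tx_3)\delta/2,\qquad x_1<(1-x_3)(1-tx_3).$$

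Each of the strict inequalities says that $x_3$ lies below a Lipschitz function of $x'$. So the image of $P_\delta$ has the form $\{x_3<h(x')\}$. □

## 5 The force exerted by a needle

For $\rho>0$ let $V^{[\rho]}(x)=(\rho^{-1}v(x/\rho),\rho^{-2}\pi(x/\rho))$. This scaling preserves the Navier-Stokes equations, and $\|V^{[\rho]}\|=\rho^{-1/2}\|V\|$.

We place a needle of size $1/\Lambda$ on a no-slip disc $D\supset\{|x'|\le2\}$, outside which the plane is free. For $\Lambda\ge16$ put $V^\Lambda=(V^*)^{[1/\Lambda]}$. Let $Y^\Lambda\in\mathcal V(H,D)$ correct the error made by cutting off $V^\Lambda$:

$$a(Y^\Lambda,\Phi)=-[\chi_1](V^\Lambda,\Phi)\qquad\forall\,\Phi\in\mathcal V(H,D).\tag{5.1}$$

Property (a) and (3.1) give

$$\|Y^\Lambda\|\le C\|V^\Lambda\|_{S_1}\le C\Lambda^{-\alpha}.\tag{5.2}$$

**Lemma 5.1.** *The disc $D$ can be chosen so that $\Lambda F(Y^\Lambda)\to m\ne0$ as $\Lambda\to\infty$.*

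*Proof.* Let $Z_e=(z_e,q_e)=(e,0)-Y_e$, extended by zero to the needle. In $B_2$ it is a Stokes flow whose velocity vanishes on the plane. Since $a(Y^\Lambda,Y_e)=0$, equation (5.1) yields

$$F(Y^\Lambda)\cdot e=-a\big(Y^\Lambda,(\chi_{r_0}e,0)-Y_e\big)=a(\chi_1V^\Lambda,Z_e)-a(V^\Lambda,\chi_1Z_e).$$

Integrate the first term by parts, use the equation of $V^\Lambda$ in the second, and rescale. This gives

$$\Lambda F(Y^\Lambda)\cdot e=\int_Ov^*\cdot(\partial_3z_e-q_ee_3)(x/\Lambda)+\int_H(v^*\cdot\nabla)v^*\cdot\Lambda(\chi_1z_e)(x/\Lambda).$$

We have $|\Lambda(\chi_1z_e)(x/\Lambda)|\le C|x|$. Poincaré's inequality on shells gives $(1+|x|)^{\gamma_0-1}v^*\in L^2$, so $|x||v^*||\nabla v^*|$ is integrable. By dominated convergence, the limit exists and equals

$$m\cdot e=-Q\,q_e(0)+m_0\cdot\partial_3z_e(0),\qquad m_0=\int_Ov^*+\int_Hx_3(v^*\cdot\nabla)v^* .$$

The vector $m_0$ does not depend on $D$.

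Take $e=e_3$ and any disc. By Lemma 3.4, $q_e\neq0$ at some interior point. At the antipodal point $q_e$ is the same, while the horizontal vector $\partial_3z_e$ changes sign. Since $Q\neq0$, the quantity $-Qq_e+m_0\cdot\partial_3z_e$ is nonzero at one of the two points. Translate that point to the origin, and dilate the disc until it contains $\{|x'|\le2\}$. The dilation multiplies this quantity by a positive factor. □

## 6 Non-existence of an optimal control

### 6.1 The domain

After a similarity, the given domain meets the cube $(-2,2)^3$ in $\{x_3<0\}$, and the flat boundary there belongs to the outlet.

Construct the Sierpiński carpet in $[0,1]^2\times\{0\}$. At stage $n$ there are $8^n$ squares of side $3^{-n}$, and the middle ninth of each is removed. Let $\{x_j\}_{j\in I_n}$ be their centres, and set

$$\ell_n=\frac{3^{-n}}{12},\qquad R_n=n^{-2}8^{-n},\qquad\Lambda_n=8^n,\qquad\varepsilon_n=R_n/\Lambda_n .$$

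We use only the generations $n\ge n_0$, where $n_0\ge2$ is chosen so that $\ell_n\ge4r_0R_n$ for all of them. The balls $\{|x-x_j|<\ell_n\}$, over all $n$ and $j\in I_n$, are pairwise disjoint.

At each $x_j$ we attach the needle of Proposition 4.2, scaled by $\varepsilon_n$. Its tip patch and the annulus $x_j+(R_nD\setminus\varepsilon_nO)$ are added to $\Gamma_w$. The rest of the boundary in the cube, including the carpet, belongs to $\Gamma_{out}$.

The new boundary is the graph of $\sum_n\sum_{j\in I_n}\varepsilon_nh((x'-x_j')/\varepsilon_n)$. The summands have disjoint supports and the same Lipschitz constant. So we have obtained a configuration $\Omega$, which is fixed from now on.

When $j\in I_n$ is given, we drop the index $n$ and centre $B_r$, $S_r$ and $\chi_r$ at $x_j$. We set

$$V_j^*=(V^*)^{[\varepsilon]}(\cdot-x_j),\qquad V_j=\chi_RV^*_j,\qquad Y_j=(Y^\Lambda)^{[R]}(\cdot-x_j),$$

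with $Y_j=0$ in the needle. Both $V_j$ and $\chi_\ell Y_j$ belong to $\mathcal V(\Omega,\Gamma_D)$.

Split $\Omega\cap\{|x-x_j|<R\}$ into the core of radius $r=8\varepsilon$, which includes the needle, and the dyadic shells $S_r$, $16\varepsilon\le r\le R$. On each such piece $A$, property (a) and the scale-invariant estimate (4.5) give

$$\int_A\big(|v_j||\nabla w|+|w||\nabla v_j|\big)|\varphi|\le C(\varepsilon/r)^\alpha\|\nabla w\|_{L^2(A)}\|\nabla\varphi\|_{L^2(A)}\tag{6.1}$$

for $w,\varphi$ vanishing on the annulus. On the core we have used the Sobolev inequality in the fixed domain $P\cap\{|x|<8\}$. The same estimate holds with $v_j^*$ in place of $v_j$.

### 6.2 The linearized state problem

For a finite set $I$ of needles let $v_I=\sum_{j\in I}v_j$, and

$$L_I(W,\Phi)=a(W,\Phi)+c(v_I,w,\varphi)+c(w,v_I,\varphi).$$

**Lemma 6.1.** *There are $n_1$ and $\mu$ such that $L_I$ is invertible on $\mathcal V(\Omega,\Gamma_D)$, with $\|L_I^{-1}\|\le\mu$, for every finite $I\subset\bigcup_{n\ge n_1}I_n$.*

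*Proof.* Since $L_I$ is a compact perturbation of $a$, an a priori estimate suffices. Let $k\ge3$, and choose $n_1\ge n_0$ with $\Lambda_{n_1}\ge2^{2k+1}$.

Given $W$, there is $i\in\{k+1,\dots,2k\}$ such that the union $S$ of the shells $S_{2^i\varepsilon}$ around the points $x_j$, $j\in I$, satisfies $\|W\|_S\le k^{-1/2}\|W\|$. Let $\psi_j=\chi_{2^i\varepsilon}$ and $\psi=\sum_{j\in I}\psi_j$.

Let $L_j^*$ be the linearization at $V_j^*$ in the scaled copy of $P$. The bound in (b) is scale invariant. So there is $\Phi_j$ with $L_j^*(\psi_jW,\Phi_j)=\|\psi_jW\|^2$ and $\|\Phi_j\|\le C\|\psi_jW\|$.

On the support of $\psi_j$, both the domains and the two operators coincide. By (3.1) and (6.1), moving $\psi_j$ from $W$ to $\Phi_j$ costs at most $C\|W\|_{S_{2^i\varepsilon}}\|\Phi_j\|$. Testing $L_IW$ with $\sum_j\psi_j\Phi_j$, whose terms have disjoint supports, we get

$$\|\psi W\|\le C\|L_IW\|+Ck^{-1/2}\|W\| .$$

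For the remaining part, write $a((1-\psi)W,\Phi)=a(W,(1-\psi)\Phi)-[\psi](W,\Phi)$. The convective terms of $L_I(W,(1-\psi)\Phi)$ involve only shells with $r\ge2^k\varepsilon$. Thus (S1), (3.1) and (6.1) give

$$\|(1-\psi)W\|\le C\|L_IW\|+C(k^{-1/2}+2^{-\alpha k})\|W\| .$$

The constants do not depend on $k$ or $I$, so a large $k$ proves the lemma. □

### 6.3 Proof of Theorem 2.1

The proof has five steps. The first four prove (i).

*Step 1: a force on the carpet.* Fix $k\ge n_0$. For $n\ge k$, let $I_n^k$ consist of the $8^{n-k}$ indices $j\in I_n$ with $x_j'\in[0,3^{-k}]^2$. Let $\varphi_j$ be the mean of $\varphi$ over the shell $S_{\ell_n}$ around $x_j$, and put

$$g_n(\varphi)=8^{-n}\sum_{j\in I_n^k}\varphi_j\in\mathbb R^3 .$$

Suppose $x_{j'}$ is the centre of one of the eight subsquares of the square centred at $x_j$. Then $|\varphi_j-\varphi_{j'}|\le C3^{n/2}\|\nabla\varphi\|_{L^2(Q_j)}$, where $Q_j$ is the cube of side $3^{-n}$ beneath that square. These cubes do not overlap, so

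$$|g_{n+1}(\varphi)-g_n(\varphi)|\le C(3/8)^{n/2}\|\varphi\|_X .$$

Also $|g_k(\varphi)|\le C8^{-k}3^{k/2}\|\varphi\|_X$. Hence $g_n$ converges in norm to a linear map $g:X\to\mathbb R^3$, supported on the carpet, with $\|g\|\le C(3/8)^{k/2}$.

The no-slip patches do not annihilate $g$. Take $\psi_0\in C_c^\infty((-2,2)^3)$ equal to $1$ on $[-1,\frac32]^3$, and let

$$\psi=\psi_0-\sum_{n\ge n_0}\sum_{j\in I_n}\chi_{r_0R_n}(\cdot-x_j).$$

The series converges in $H^1$, because the supports are disjoint and $\sum8^nR_n<\infty$. The function $\psi$ vanishes on $\Gamma_D$ and equals $1$ on every averaging shell. Therefore

$$g(\psi e)=8^{-k}e\qquad\forall\,e\in\mathbb R^3.\tag{6.2}$$

*Step 2: the target.* Let $m$ be as in Lemma 5.1. For large $k$ and small $v_{in}$, (S1) and Lemma 3.1 give a pair $Z$ with the Dirichlet values of (2.1) for $u=0$, such that

$$a(Z,\Phi)+c(z,z,\varphi)=-m\cdot g(\varphi)\qquad\forall\,\Phi\in\mathcal V(\Omega,\Gamma_D),\tag{6.3}$$

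and $\|Z\|\le C\big(\|v_{in}\|_{H^{1/2}_{00}}+(3/8)^{k/2}\big)$. We fix $k$ and $\eta$ so that $\|z\|_X\le\sigma$, and so that the form $c(z,w,\varphi)+c(w,z,\varphi)$ has norm at most $1/(4\mu)$. We take $z_d=z$.

The field $z$ is not the velocity of any state. Otherwise, subtracting (2.2) from (6.3) would give $q_0\in L^2(\Omega)$ with $\int q_0\operatorname{div}\varphi=m\cdot g(\varphi)$ for all test fields. Compactly supported fields show that $q_0$ is constant. A field with nonzero outlet flux, supported away from the carpet, shows that $q_0=0$. This contradicts (6.2), since $m\neq0$.

*Step 3: approximate states.* With sums over $j\in I_n^k$, put

$$W_n=\sum_j(V_j+\chi_\ell Y_j),\qquad \tilde y_n=\sum_j\chi_\ell y_j .$$

We show that the residual of $Z+W_n$ in (2.2) tends to zero in the dual norm.

By (5.2), $\|Y_j\|+\|V_j^*\|_{S_R}\le CA_n$, where $A_n=\Lambda_n^{-\alpha}R_n^{-1/2}$. Put

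$$\mathcal E_n=8^nA_n^2=n^2\,8^{n/50}.$$

Then $\|\tilde y_n\|_X^2\le C\mathcal E_n$. Since $Y_j$ is a no-slip Stokes flow in $B_{R/2}$, (S2) gives

$$\|Y_j\|_{B_r}\le C(r/R)^{3/2}A_n\qquad(r\le R).\tag{6.4}$$

We begin with the linear terms. The equation of $V_j^*$ gives

$$a(V_j,\Phi)=-c(v_j^*,v_j^*,\chi_R\varphi)+[\chi_R](V_j^*,\Phi).$$

The velocity of $(\chi_\ell-\chi_{8\varepsilon})\Phi$ vanishes on the whole disc $x_j+RD$. So (5.1) gives

$$a(\chi_\ell Y_j,\Phi)=-[\chi_R](V_j^*,\Phi)+a(Y_j,\chi_{8\varepsilon}\Phi)+[\chi_\ell](Y_j,\Phi).$$

When we add the two identities, the commutators at radius $R$ cancel. By (6.4) and the rescaled estimate (3.2),

$$|a(Y_j,\chi_{8\varepsilon}\Phi)|\le C\Lambda^{-3/2}A_n\|\Phi\|_{B_{8\varepsilon}},$$
$$\big|[\chi_\ell](Y_j,\Phi)-F(Y^\Lambda)\cdot\varphi_j\big|\le C\Lambda^{-\alpha}\ell^{-1/2}\|\Phi\|_{S_\ell}.$$

Let $\|\Phi\|\le1$ and sum over $j$. By the Cauchy-Schwarz inequality, these errors total at most

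$$C\Lambda_n^{-3/2}\mathcal E_n^{1/2}+C\big(3\cdot8^{1-2\alpha}\big)^{n/2},$$

which tends to zero. Moreover, $\sum_jF(Y^\Lambda)\cdot\varphi_j=\Lambda F(Y^\Lambda)\cdot g_n(\varphi)$. Lemma 5.1 and Step 1 therefore give, uniformly for $\|\Phi\|\le1$,

$$a(W_n,\Phi)+\sum_jc(v_j^*,v_j^*,\chi_R\varphi)=m\cdot g(\varphi)+o(1).\tag{6.5}$$

We turn to the nonlinear terms. Let $\Omega_n$ be the part of $\Omega$ within distance $\ell_n$ of the points $x_j$, $j\in I_n^k$. Its volume is at most $C(8/27)^n$. The difference

$$c(z+w_n,z+w_n,\varphi)-c(z,z,\varphi)-\sum_jc(v_j^*,v_j^*,\chi_R\varphi)$$

consists of four groups of terms.

1. The terms $c(v_j,v_j,\varphi)-c(v_j^*,v_j^*,\chi_R\varphi)$ are supported in $S_R$. By (6.1), their sum is at most $C\Lambda_n^{-\alpha}\mathcal E_n^{1/2}$.

2. For the terms coupling $v_j$ and $y_j$, we use (6.1), (6.4) and $(\varepsilon/r)^\alpha(r/R)^{3/2}\le\Lambda^{-\alpha}(r/R)^{1/2}$. Summing over dyadic $r$ and over $j$ gives the same bound.

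3. The terms coupling $v_j$ and $z$ sum to at most $C\|\nabla z\|_{L^2(\Omega_n)}$, by (6.1).

4. For $w\in X$, Hölder's inequality gives
$$|c(\tilde y_n,w,\varphi)|+|c(w,\tilde y_n,\varphi)|\le C|\Omega_n|^{1/6}\mathcal E_n^{1/2}\|w\|_X\|\varphi\|_X.\tag{6.6}$$
Taking $w=z$ and $w=\tilde y_n$, we bound the remaining terms by $Cn^2\big(8^{1/50}\sqrt{2/3}\big)^n$.

All four bounds tend to zero, the last because $8^{1/50}\sqrt{2/3}<0.86$. Adding (6.3) and (6.5) proves the claim.

*Step 4: exact states.* The linearization at $Z+W_n$ is $L_{I_n^k}$ plus the terms containing $z$ and $\tilde y_n$. By Lemma 6.1, Step 2 and (6.6), its inverse has norm at most $2\mu$ for large $n$. The form $c$ is bounded on the fixed space $X$. Hence Lemma 3.1 gives states for the control $u=0$, with velocities

$$v^{(n)}=z+\sum_jv_j+\tilde y_n+r_n,\qquad\|r_n\|_X\to0 .$$

Since $v^*\in L^2\cap L^6$,

$$\Big\|\sum_jv_j\Big\|_{L^{5/2}}^{5/2}\le C8^n\varepsilon_n^{1/2}=\frac Cn,\qquad\|\tilde y_n\|_{L^3}\le C|\Omega_n|^{1/6}\mathcal E_n^{1/2}\to0 .$$

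Thus $J_p(v^{(n)},0)\to0$ for $1\le p\le5/2$. A minimizer would have velocity $z_d$, which Step 2 excludes. This proves (i).

*Step 5: all exponents below three.* Let $Z^0$ be the small state for $u=0$. We decrease $\eta$ so that $z^0$ satisfies the smallness conditions of Step 2, and so that $\|z^0\|_{L^p}\le\sigma/2$ for all $1\le p\le3$.

Choose one index $j_n\in I_n$ for each $n\ge n_2$, where $n_2\ge n_1$. By (3.1) and (6.1), the residual of $Z^0+\sum_{n=n_2}^NV_{j_n}$ is at most

$$C\Big(\sum_{n\ge n_2}A_n^2\Big)^{1/2}+C\|\nabla z^0\|_{L^2(\bigcup_{n\ge n_2}\operatorname{supp}v_{j_n})}.$$

Since $A_n^2=n^28^{-0.98n}$, this tends to zero as $n_2\to\infty$, uniformly in $N$. Lemmas 6.1 and 3.1 give states for $u=0$ with velocities $z^0+\sum_{n=n_2}^Nv_{j_n}+r_N$. Here $\sup_N\|r_N\|_X$ is as small as we wish if $n_2$ is large.

Along a subsequence, $r_N\to r_\infty$ weakly in $X$ and strongly in $L^3$. For $2\le p<3$ we have $\|v_{j_n}\|_{L^p}\le C\varepsilon_n^{3/p-1}$. So the velocities converge, in every $L^p$ with $p<3$, to

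$$z_d=z^0+\sum_{n\ge n_2}v_{j_n}+r_\infty .$$

For a given $p<3$, we have $\|z_d\|_{L^p}\le\sigma$ if $n_2$ is large. The fields $v_{j_n}$ have disjoint supports, and $\|v_{j_n}\|_X^2\ge C^{-1}\varepsilon_n^{-1}$. Hence $z_d\notin H^1$, and the infimum zero is not attained. □

**Remark 6.2.** The target in (i) solves the Navier-Stokes equations in $\Omega$ and has the prescribed Dirichlet values. It also satisfies the do-nothing condition against every test field supported away from the carpet, which is a compact set of zero area. Only the force on that set prevents it from being a state.

## 7 Existence of an optimal control for $p\ge d$

The argument here is the usual one for stronger tracking norms [5, 10, 15]. We include it to show that the exponent in Theorem 2.1(ii) is sharp.

*Proof of Theorem 2.2.* For small $v_{in}$, (S1) and Lemma 3.1 give a state for $u=0$ with $\|v^0\|_X\le C\|v_{in}\|_{H^{1/2}_{00}}$. So the feasible set is nonempty in both cases.

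Let $(v_k,u_k)$ be a minimizing sequence. The controls are bounded in $H_0^1(\Gamma_c)^d$, and the velocities are bounded in $L^p$. By (S1), the Dirichlet data have solenoidal liftings $h_k$ that are bounded in $X$. Testing (2.2) with $(v_k-h_k,0)$ gives

$$\nu\|v_k\|_X\le\nu\|h_k\|_X+\|v_k\|_{L^4}\|v_k-h_k\|_{L^4}\le C+2\|v_k\|_{L^4}^2 .$$

For $\lambda\ge0$ let $f_k=(|v_k|-\lambda)_+$. The Gagliardo-Nirenberg inequality gives $\|f_k\|_{L^4}^2\le C_0\|f_k\|_{L^d}\|v_k\|_X$, with $C_0$ depending only on the configuration. Hence

$$\nu\|v_k\|_X\le C(1+\lambda^2)+4C_0\|f_k\|_{L^d}\|v_k\|_X.\tag{7.1}$$

If $p>d$, then $\|f_k\|_{L^d}^d\le\lambda^{d-p}\|v_k\|_{L^p}^p$, and the last term of (7.1) is absorbed for large $\lambda$.

If $p=d$, we may assume that $J_d(v_k,u_k)\le J_d(v^0,0)$. Then $\|v_k\|_{L^d}\le\|v^0\|_{L^d}+2\|z_d\|_{L^d}$. For small data, the last term of (7.1) is absorbed with $\lambda=0$.

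In both cases $v_k$ is bounded in $X$, and the pressures are bounded by (S1). A subsequence of states and controls converges weakly, and the velocities converge strongly in $L^4$. The limit is therefore feasible. It is optimal by weak lower semicontinuity. □

## Conclusions

For steady three-dimensional flows with a do-nothing outlet, small inflow, small controls and a small $H^1$ target do not guarantee that the quadratic tracking problem has a solution in a Lipschitz domain. Existence is recovered by constraining the state, as in the proof in [13]. For small data it is also recovered by tracking in $L^p$ with $3\le p\le6$, and no smaller exponent works for all $L^p$ targets. In two dimensions the quadratic functional is sufficient for small data.

The example uses infinitely many needles and no-slip patches, and we make no claim that its Lipschitz constant is small. We have not decided whether non-existence occurs in a polyhedron with finitely many boundary portions. The case $p=d$ with large data is also left open.
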